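# A Diffusion Prior Saves LaplaceDPS Half of the Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

LaplaceDPS is an approximate posterior sampler for diffusion model priors. It is known to be consistent when all $d$ directions of the parameter are observed, but then no prior is needed. We ask how many directions it needs when the diffusion model is perfect. The answer is $d/2$. With random features, any fraction above one half suffices for every compactly supported prior of fixed dimension. No fraction below one half suffices if the support is disconnected. For finite priors, we find the limiting law of the sample. As a consequence, Thompson sampling with LaplaceDPS can have regret of order $d$ on a problem with $M$ possible parameters, where exact Thompson sampling has regret $O(\log M)$.

## 1 Introduction

In a *contextual bandit*, an agent repeatedly sees a context, takes an action, and learns about an unknown parameter $\theta_* \in \mathbb R^d$ from the reward. *Thompson sampling (TS)* acts on a draw from the posterior of $\theta_*$, and its regret is small when the prior has low entropy [1]. Kveton et al. [2] represent the prior by a *diffusion model* [3]. Their sampler, LaplaceDPS, multiplies each stage of the reverse process by the likelihood. The resulting bandit algorithm is called DiffTS.

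The guarantee for LaplaceDPS [2, Theorem 3] is that its sample converges to $\theta_*$ when the evidence grows in all $d$ directions. Least squares has the same property. A prior is most valuable earlier, when the data cover only a subspace and the prior has to supply the rest. This raises a question: *how many directions must LaplaceDPS observe before a perfect prior determines the others?*

Our first contribution is a sharp threshold. LaplaceDPS is consistent when the observed subspace carries a fraction $\rho > 1/2$ of the squared distance from $\theta_*$ to every other point of the support (Theorem 2). With random features, this takes just over $d/2$ observations. That many are also necessary for every prior with disconnected support (Theorem 3). The number that the exact posterior needs does not depend on $d$.

Second, we describe what happens below the threshold. For a finite prior and a generic design, we identify the wrong parameters that the sampler returns and their probabilities (Theorem 4). With $M$ orthogonal modes and an observed fraction $\rho<1/2$, the true mode is returned with probability $M^{-\chi+o(1)}$, where $\chi = (1-2\rho)^2/(\rho^2+(1-\rho)^2)$ (Theorem 5).

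Finally, we compute the limiting regret of DiffTS in a two-action contextual bandit (Theorem 6). For large $M$, DiffTS does about as well as a coin flip until round $d/2$, and its regret per round vanishes afterwards. We also give a two-dimensional bandit where its regret is linear.

## 2 Setting

We write $\|x\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $e_i$ for the standard basis vectors. The prior $p$ has compact support $\Theta\subset\mathbb R^k$, and $L=\max_{\theta\in\Theta}\|\theta\|$. We identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$ and allow $k=d$. The true parameter $\theta_*$ lies in $\Theta$.

### 2.1 Linear Model

We observe $y_\ell=\phi_\ell^\top\theta_*+\varepsilon_\ell$ for $\ell=1,\dots,N$. The noises $\varepsilon_\ell\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the features $\phi_\ell\in\mathbb R^d$. The likelihood is proportional to $\exp(\zeta^\top\theta-\theta^\top\Lambda\theta/2)$, where
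$$\Lambda=\sigma^{-2}\sum_\ell\phi_\ell\phi_\ell^\top,\qquad \zeta=\sigma^{-2}\sum_\ell\phi_\ell y_\ell .$$
Let $\lambda$ be the smallest nonzero eigenvalue of $\Lambda$. Let $P$ be the orthogonal projection on the span of the features, and let $Q$ be its upper left $k\times k$ block. Then $0\preceq Q\preceq I$.

### 2.2 Random Design

In the *random design*, the features are independent $\mathcal N(0,I_d)$ vectors. Least squares on the first $k$ coordinates has mean squared error $\sigma^2k/(N-k-1)$ for $N>k+1$. When $\theta_*\sim p$, an exact posterior sample has at most twice this error, whatever $d$ is.

## 3 Diffusion Models

**Reverse process.** We use the model of [2, 3], with the variable of stage $t$ divided by its signal coefficient $\sqrt{\bar\alpha_t}$. A *schedule* is then a list of noise variances $0=v_0<v_1<\dots<v_T$, where $v_t=(1-\bar\alpha_t)/\bar\alpha_t$. Put
$$\eta_t=1-v_{t-1}/v_t,\qquad s_t=\eta_tv_{t-1}.$$
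We assume perfect training, so the denoiser is $m_v(x)=\mathbb E[\theta\mid\theta+\sqrt vZ=x]$ for $\theta\sim p$ and a standard Gaussian $Z$. The reverse process is
$$X_T\sim\mathcal N(0,(1+v_T)I),\qquad X_{t-1}\sim\mathcal N\big((1-\eta_t)X_t+\eta_tm_{v_t}(X_t),\,s_tI\big).$$

**LaplaceDPS.** The sampler [2, Algorithm 2] replaces each of these distributions $\mathcal N(\mu,sI)$ by its normalized product with the likelihood,
$$\mathcal N\big(G(\mu+s\zeta),\,sG\big),\qquad G=(I+s\Lambda)^{-1}.\tag{1}$$
The variances specified in [2] give $s_1=0$, so the output is $\tilde\theta=m_{v_1}(X_1)$. A positive last variance would only add centered noise to $(I-P)\tilde\theta$. It would not reduce the expected error in the unobserved directions.

**Refining schedules.** To separate the error of the sampler from that of discretization, we let the schedule become fine. A sequence of schedules is *refining* if every open interval in $(0,\infty)$ eventually contains some $v_t$. The constant-rate schedules $\bar\alpha_t=\alpha^t$ of [2] are refining when $\alpha\to1$ and $\alpha^T\to0$. We write $\lim_{\rm ref}$ for the limit along any refining sequence.

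## 4 Posterior Sampling with Unobserved Directions

Section 4.1 reduces LaplaceDPS to a $k$-dimensional chain. Section 4.2 locates the threshold, and Section 4.3 gives the law of the sample for finite priors.

### 4.1 Limit Chain

Let $A=(I-Q)^{1/2}$, and let $Z_t$ be independent standard Gaussians in $\mathbb R^k$. The *limit chain* starts from $x_T\sim\mathcal N(0,(1+v_T)I_k)$ and follows
$$z_t=Q\theta_*+Ax_t,\qquad x_{t-1}=(1-\eta_t)x_t+\eta_tAm_{v_t}(z_t)+\sqrt{s_t}Z_t .\tag{2}$$
Its output is $\theta_Q=m_{v_1}(z_1)$.

**Lemma 1.** *For fixed features, there is a coupling with $\mathbb E\|\tilde\theta-\theta_Q\|\le C\sqrt{k/\lambda}$, where $C$ depends only on $L$ and the schedule. In the random design with $d\to\infty$ and $N/d\to\rho\in(0,\infty)\setminus\{1\}$, the sample $\tilde\theta$ converges in law to $\theta_Q$ with $Q=\min\{\rho,1\}I$.*

*Proof.* See Appendix A.1. ∎

The chain therefore covers two regimes: repeated observations of a fixed subspace, and one noisy observation per direction in high dimension.

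It also explains the threshold. Suppose that $Q=\rho I$ and the denoiser has so far favored a wrong mode $\theta'$. Its next input is close to $\rho\theta_*+(1-\rho)\theta'$, a mixture of the data and its own guess. This point is closer to $\theta_*$ than to $\theta'$ exactly when $\rho>1/2$.

### 4.2 Threshold

Define the seminorm
$$\|x\|_*=\sup_{\theta\in\Theta\setminus\{\theta_*\}}\frac{|x^\top(\theta-\theta_*)|}{\|\theta-\theta_*\|}.$$
Let $\omega=\mathbb E\|Z\|_*\le\sqrt k$, and let $H_\epsilon=-\log p(\|\theta-\theta_*\|\le\epsilon)$.

**Theorem 2.** *Let $v_T\ge1$ and $\rho\in(1/2,1]$. Suppose that $\|\theta-\theta_*\|_Q^2\ge\rho\|\theta-\theta_*\|^2$ for all $\theta\in\Theta$. Then for every stage $j\ge1$ and every $\epsilon>0$,*
$$\mathbb E\|\theta_Q-\theta_*\|\le4L\exp\Big(-(2\rho-1)\sum_{t=2}^j\eta_t\Big)+\frac{\epsilon+\sqrt{v_j}\,\big(\sqrt{2H_\epsilon}+3\omega\big)}{2\rho-1}.$$
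*In particular, $\lim_{\rm ref}\mathbb E\|\theta_Q-\theta_*\|=0$.*

*Proof.* See Appendix A.2. Up to small terms, denoising at most doubles the error in $\|\cdot\|_*$, and the evidence then multiplies it by $1-\rho$. ∎

The condition says that the chords from $\theta_*$ make angles uniformly below $45^\circ$ with the observed subspace. No smoothness or convexity of the prior is needed. The next result shows that no prior with separated modes does better.

**Theorem 3.** *Fix $p$ and draw $\theta_*\sim p$. In the random design with $N=\lfloor\rho d\rfloor$, let $\mathrm{err}(\rho)=\lim_{d\to\infty}\mathbb E\|\tilde\theta-\theta_*\|$.*

*(a) If $1/2<\rho<1$, then $\lim_{\rm ref}\mathrm{err}(\rho)=0$.*

*(b) If $0<\rho<1/2$ and $\Theta$ is disconnected, then $\liminf_{\rm ref}\mathrm{err}(\rho)>0$.*

*Proof.* See Appendix A.3. The chain is a noisy gradient descent. Below one half, its potential has a well near a wrong component, and a supermartingale bounds the chance of escaping it. ∎

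### 4.3 Finite Priors

Let $p$ put mass $p_i>0$ on distinct points $\theta_1,\dots,\theta_M$, where $\theta_1=\theta_*$. Define
$$c_i=\tfrac12\|\theta_i-\theta_*\|_Q^2,\qquad D_{ij}=\tfrac12\|\theta_i-\theta_j\|_{I-Q}^2+c_j-c_i .$$
We call $\theta_i$ *stable* if $D_{ij}>0$ for all $j\ne i$. Equivalently, $\theta_i$ is the unique nearest atom to $Q\theta_*+(I-Q)\theta_i$, the point obtained by overwriting its observed part with the truth. The true parameter is always stable.

**Theorem 4.** *Suppose that $D_{ij}\ne0$ for all $i\ne j$. Along any refining sequence, $\theta_Q$ converges in law to $\sum_iq_i\delta_{\theta_i}$, and $q_i>0$ if and only if $\theta_i$ is stable. Moreover,*
$$q_i=p_i\lim_{U\to\infty}\mathbb E\exp\Big(\int_0^U\sum_jw_{ij}(u)\,(c_j-c_i)\,du\Big),\tag{3}$$
*where $B$ is a standard Brownian motion in $\mathbb R^k$, and the weights*
$$w_{ij}(u)\propto p_j\exp\big(-uD_{ij}+(\theta_j-\theta_i)^\top AB_u\big)$$
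*sum to one over $j$.*

*Proof.* See Appendix A.4. A volume argument shows that the chain cannot stay undecided between atoms. Formula (3) then follows from a change of measure. ∎

Without data, $Q=0$ and $q_i=p_i$, so the diffusion model reproduces the prior. With data, the sampler is consistent exactly when no wrong atom is stable. If $Q=\rho I$ and $\rho<1/2$, a nearest neighbor of $\theta_*$ is always stable. We now evaluate the success probability $q_1$ in two cases.

**Theorem 5.** *Let $0<\rho<1/2$ and $\gamma=\rho/(1-\rho)$.*

*(a) If $M=2$ and $\|\theta_1-\theta_2\|_Q^2=\rho\|\theta_1-\theta_2\|^2$, then*
$$q_1=\frac{\sin\pi\gamma}{\pi\gamma}\int_0^{p_1}\Big(\frac{1-x}{x}\Big)^\gamma dx .$$

*(b) Let $p$ be uniform on $e_1,\dots,e_M$ and $Q=\rho I$, and denote $q_1$ by $\Psi_M(\rho)$. There is a constant $C_\rho$ such that for all $M\ge2$,*
$$\frac{M^{-\chi}}{C_\rho\log M}\le\Psi_M(\rho)\le C_\rho M^{-\chi}\log M,\qquad\chi=\frac{(1-2\rho)^2}{\rho^2+(1-\rho)^2}.$$

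*Proof.* See Appendix A.5. Part (a) reduces to a scalar diffusion. Part (b) estimates (3) by fractional moments. ∎

For example, with two equally likely modes and a third of the directions observed, the sampler is right with probability $1/2+1/\pi\approx0.82$. As $M\to\infty$, the success probability in (b) becomes a step from $0$ to $1$ at $\rho=1/2$.

## 5 Application to Contextual Bandits

In round $\ell$, the agent sees a context $\phi_\ell$, chooses $a_\ell\in\{-1,1\}$, and receives $a_\ell\phi_\ell^\top\theta_*+\varepsilon_\ell$. With $\theta_*\sim p$, the regret is
$$R(n)=\sum_{\ell=1}^n\mathbb E\big[\,|\phi_\ell^\top\theta_*|-a_\ell\phi_\ell^\top\theta_*\big].$$
DiffTS draws $\tilde\theta$ by LaplaceDPS from the past data and plays the sign of $\phi_\ell^\top\tilde\theta$.

**Theorem 6.** *(a) Let the contexts be independent $\mathcal N(0,I_d)$ vectors, and let $p$ be uniform on $e_1,\dots,e_M$ with $M\ge2$. For every $\nu>0$, DiffTS satisfies*
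$$\lim_{\rm ref}\ \lim_{d\to\infty}\frac{R(\lfloor\nu d\rfloor)}{d}=\sqrt{\frac2\pi}\int_0^{\min\{\nu,1/2\}}\big(1-\Psi_M(\rho)\big)\,d\rho>0 .$$
*Exact TS satisfies $R(n)\le1+(2+4\sigma^2)(1+\log M)$ for all $n$ and $d \ge M$.*

*(b) Let $d=2$ and $\phi_\ell=e_1$, and let $p$ be uniform on $\pm(\sqrt\rho,\sqrt{1-\rho})$ with $0<\rho<1/2$. Then DiffTS satisfies*
$$\liminf_{\rm ref}\ \liminf_{n\to\infty}\frac{R(n)}n\ge2\sqrt\rho\,\big(1-\Psi_2(\rho)\big)>0 .$$

*Proof.* See Appendix A.6. Both actions give the same information, so Section 4 applies in every round. ∎

In (a), random play loses $\sqrt{2/\pi}$ per round. As $M\to\infty$, the limit tends to $\sqrt{2/\pi}\,\min\{\nu,1/2\}$, which is the regret of playing at random for $d/2$ rounds and optimally afterwards.

Kveton et al. [2] suggest the entropy bound of [1] as a starting point for analyzing DiffTS. Part (b) shows that this bound does not carry over, even for a prior with one bit of entropy. This part uses the specified last variance $s_1=0$. A positive last variance would eventually correct the one coordinate that matters there.

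## 6 Related Work

Hsieh et al. [4] introduced diffusion priors for TS with finitely many arms. Aouali [5] bounds the regret when the reverse process is linear, in which case the prior is Gaussian. Phan et al. [6] construct posterior approximations that have small error and yet cause linear regret. Theorem 6 concerns a published sampler with an exact denoiser.

In inverse problems, exact posterior sampling needs a number of Gaussian measurements governed by the metric entropy of the prior [7]. It is computationally hard in the worst case under cryptographic assumptions [8]. Our lower bounds are of a different kind, since they hold for priors with two atoms. Efficient diffusion methods have recovery guarantees for subspace priors [9] and, with annealed Langevin steps, for sparse priors [10].

The closest result to Theorem 2 is that of Leong and Traonmilin [11], who treat a deterministic diffusion solver as projected gradient descent. With the projection $P$ as the data step, their condition for a general set reads $2\sqrt{1-\rho}<1$, or $\rho>3/4$. They also require the denoisers to approach a projection along the iterates. The factor $2$ for nonconvex sets, and the idea of measuring the error only against chords, come from the analysis of projected gradient descent [12]. We adapt them to the stochastic chain and to arbitrary compactly supported priors. Our main new results are the matching converse and the laws below the threshold.

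The limit chain is a relative of the replacement method for inpainting [13], which is known to be biased [14]. The closest lower bound is that of Xu et al. [15]. They show that plug-in guidance misweights two Gaussian components as their separation in an unobserved direction grows, which corresponds to $\rho\to0$. Porteous et al. [16] express the bias of gradient-based DPS by a Feynman–Kac formula, and (3) is a formula of that type. To our knowledge, neither the threshold nor the probabilities in Theorem 5 appear in earlier work.

The time change $u=1/v$ in our proofs is that of stochastic localization [17]. The proof of Theorem 5(b) draws on the link between diffusion models and the random energy model [18], and on Gallager's fractional moment bound [19].

## 7 Conclusions

For priors with separated modes, a perfect diffusion model lowers the number of random observations that LaplaceDPS needs from $d$ to $d/2$, and no further. Two restrictions apply to our analysis.

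**Order of limits.** We take the data limit for a fixed schedule, as in [2], and then refine the schedule. The lower bounds hold for all sufficiently fine schedules, but we do not quantify how fine.

**Exact denoiser.** We consider linear observations and a perfectly trained model. Learned denoisers and generalized linear models are not covered.

**Future work.** For connected supports, the threshold is at most $1/2$ and we have not determined it. It would also be useful to know whether enlarging the data step, as in [12], can remove the threshold while keeping the uncertainty that exploration requires.

## A Proofs and Supporting Lemmas

Put $u_t=1/v_t$ for $t\ge1$. We split the chain (2) as $x_t=A\bar m_t+\xi_t$, where $\bar m_T=0$, $\xi_T=x_T$, and
$$\bar m_{t-1}=(1-\eta_t)\bar m_t+\eta_tm_{v_t}(z_t),\qquad\xi_{t-1}=(1-\eta_t)\xi_t+\sqrt{s_t}Z_t .\tag{4}$$
For $t \ge 2$, we have $u_{t-1}(1-\eta_t)=u_t$ and $u_{t-1}\eta_t=u_{t-1}^2s_t=u_{t-1}-u_t$. So we can realize the noise of all schedules on one probability space as
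$$\xi_t=(B_{u_t}+u_TZ)/u_t,\qquad t\ge1,\tag{5}$$
where $B$ is a Brownian motion and $Z$ is an independent standard Gaussian. We also define
$$c(\theta)=\tfrac12\|\theta-\theta_*\|_Q^2,\qquad f_\theta(x)=\tfrac12\|x-A\theta\|^2+c(\theta),$$
$$\mu_{u,x}(d\theta)\propto e^{-uf_\theta(x)}p(d\theta),\qquad F_u(x)=-\frac1u\log\int e^{-uf_\theta(x)}p(d\theta).$$
The difference $f_\theta(x)-\frac12\|Q\theta_*+Ax-\theta\|^2$ does not depend on $\theta$. Hence the probability measure $\mu_{u,x}$ has mean $m_{1/u}(Q\theta_*+Ax)$.

### A.1 Proof of Lemma 1

Write $\zeta=\Lambda\theta_*+\Lambda^{1/2}Z'$ with $Z'$ standard Gaussian. A draw from (1) is
$$\theta_*+G(\mu-\theta_*)+sG\Lambda^{1/2}Z'+\sqrt s\,G^{1/2}Z'',$$
where $Z''$ is a fresh standard Gaussian. For $s>0$, diagonalizing $\Lambda$ gives
$$\|G-(I-P)\|\le\|G^{1/2}-(I-P)\|\le(s\lambda)^{-1/2},\qquad\|sG\Lambda^{1/2}\|\le\lambda^{-1/2}.$$
Let $X'_t$ be the chain with the same Gaussians in which $G$ and $G^{1/2}$ are replaced by $I-P$, and the term in $Z'$ is dropped. Both outputs have norm at most $L$, so we may assume that $\lambda\ge1$.

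Unroll both recursions. For $t\ge1$, each of $X_t$ and $X'_t$ is a sum of $O(T)$ terms. Each term is a deterministic matrix times $\theta_*$, an earlier denoiser output, or a standard Gaussian. Corresponding matrices have norm at most $C$ and differ by at most $C\lambda^{-1/2}$.

Let $E$ extract the first $k$ coordinates. Then $\mathbb E\|EKZ''\|\le\sqrt k\,\|K\|$ for any matrix $K$. The denoiser $m_v(x)$ depends only on $Ex$. It is $L^2/v$-Lipschitz, because its Jacobian is a posterior covariance divided by $v$. Therefore
$$\mathbb E\|E(X_t-X'_t)\|\le C\sqrt{k/\lambda}+C\sum_{j>t}\mathbb E\|E(X_j-X'_j)\|.$$
By backward induction, the two outputs differ by at most $C\sqrt{k/\lambda}$ in expectation.

Next, $X'_t=P\theta_*+(I-P)(\bar m_t+\xi'_t)$, where $\bar m_t$ follows (4) with input $EX'_t$, and $\xi'_t$ is the $d$-dimensional version of $\xi_t$. The process $E(I-P)\xi'_t$ has the law of $A\xi_t$. Thus $EX'_t$ has the law of the process $z_t$, which proves the first claim.

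In the random design, the smallest nonzero singular value of the feature matrix is at least $|\sqrt d-\sqrt N|-r$ with probability at least $1-e^{-r^2/2}$ [20, Theorem II.13]. So $\lambda\to\infty$ in probability. If $N>d$, then $Q=I$. If $N<d$, then $x^\top Px\sim\mathrm{Beta}(N/2,(d-N)/2)$ for each unit vector $x$, so $Q\to\rho I$ in probability by polarization. The second claim follows because $\theta_Q$ is continuous in $Q$ for fixed noise. ∎

### A.2 Proof of Theorem 2

**Denoising.** Fix an input $z$ and a variance $v$, and put $r=\|z-\theta_*\|_*$. The denoising posterior is $\mu\propto e^{-h/(2v)}p$, where
$$h(\theta)=\|\theta-\theta_*\|^2-2(z-\theta_*)^\top(\theta-\theta_*).$$
Let $\delta=(\mathbb E_\mu\|\theta-\theta_*\|^2)^{1/2}$. Then
$$\delta^2-2r\delta\le\mathbb E_\mu h\le-2v\log\int e^{-h/(2v)}dp\le\epsilon^2+2r\epsilon+2vH_\epsilon .$$
The middle inequality is $\mathrm{KL}(\mu\,\|\,p)\ge0$. The last restricts the integral to the $\epsilon$-ball around $\theta_*$. Completing the square gives
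$$\delta\le2r+\epsilon+\sqrt{2vH_\epsilon}.\tag{6}$$

**Evidence.** For $a,a'\in\Theta-\theta_*$, the hypothesis and Cauchy–Schwarz give $|a^\top(I-Q)a'|\le(1-\rho)\|a\|\|a'\|$. Hence
$$\|(I-Q)(m_v(z)-\theta_*)\|_*\le(1-\rho)\delta.\tag{7}$$

**Recursion.** We have $z_t-\theta_*=(I-Q)(\bar m_t-\theta_*)+A\xi_t$. Let $r_t=\mathbb E\|(I-Q)(\bar m_t-\theta_*)\|_*$, which is at most $2L$. By (5), each coordinate of $\xi_t$ has variance $v_t+v_t^2/v_T^2\le2v_t$. Since $A^2\preceq I$, Jensen's inequality gives $\mathbb E\|A\xi_t\|_*\le\sqrt{2v_t}\,\omega$.

Let $b=\epsilon+\sqrt{v_j}(\sqrt{2H_\epsilon}+3\omega)$. By (6), at any stage $t\le j$ we have $\mathbb E\delta\le2r_t+b$. By (4) and (7),
$$r_{t-1}\le\big(1-(2\rho-1)\eta_t\big)r_t+\eta_t(1-\rho)b .$$
Iterating gives
$$r_1\le2L\exp\Big(-(2\rho-1)\sum_{t=2}^j\eta_t\Big)+\frac{(1-\rho)b}{2\rho-1}.$$
The bound follows from $\mathbb E\|\theta_Q-\theta_*\|\le2r_1+b$.

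Along a refining sequence, choose $j$ with $v_j\to v>0$. Then $\sum_{t=2}^j\eta_t\to\infty$, since it contains a Riemann sum of $\int_{v'}^vdx/x$ for every $v'\in(0,v)$. Finally, let $v\to0$ and then $\epsilon\to0$. ∎

### A.3 Proof of Theorem 3

By Lemma 1, $\mathrm{err}(\rho)=\mathbb E\|\theta_Q-\theta_*\|$ with $Q=\rho I$. Part (a) follows from Theorem 2 and dominated convergence. We prove (b) in three steps.

**The well.** Split $\Theta$ into nonempty compact sets $\Theta_1$ and $\Theta_2$ at distance $\Delta>0$. Consider the points $\theta_*\in\Theta_1$ such that
$$4\rho(1-\rho)\,\mathrm{dist}(\theta_*,\Theta_2)^2<\Delta^2.\tag{8}$$
Since $4\rho(1-\rho)<1$, they form a nonempty relatively open subset of $\Theta$, which has positive prior mass. Fix such a $\theta_*$, and let $\theta'$ be a nearest point of $\Theta_2$.

With $z(x)=\rho\theta_*+\sqrt{1-\rho}\,x$, expanding squares gives
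$$f_\theta(x)=\tfrac12\|z(x)-\theta\|^2+\frac{\rho}{2(1-\rho)}\|z(x)-\theta_*\|^2 .$$
Let $\mathcal D=\{x:\mathrm{dist}(z(x),\Theta_2)<\Delta/2\}$. On the boundary of $\mathcal D$, the point $z(x)$ is at distance at least $\Delta/2$ from all of $\Theta$. By Lemma 7, on this boundary and for every $u$,
$$F_u\ge\beta:=\frac{\Delta^2}{8(1-\rho)}.$$

The point $x^\circ=\sqrt{1-\rho}\,\theta'$ lies in $\mathcal D$, because $\rho\|\theta_*-\theta'\|<\Delta/2$ by (8) and $\rho<1/2$. Also $f_{\theta'}(x^\circ)=\rho\|\theta_*-\theta'\|^2/2<\beta$ by (8). By Lemma 7, there are $U$, $\beta'<\beta$, and an open ball $O\subset\mathcal D$ on which $F_U+k/(2U)\le\beta'$.

**Entering.** Let $j$ be the largest index with $u_j\ge U$. By Lemma 8, $\liminf_{\rm ref}\mathbb P(x_j\in O)>0$.

**Staying.** Condition on $x_j\in O$, and interpolate the rest of the chain by a continuous path. In stage $t$, the path first moves along the segment from $x_t$ to $x_t-\eta_t\nabla F_{u_t}(x_t)$, and then follows a Brownian motion for time $s_t$. Along this path, track $F_{u_t}$ plus $k/2$ times the total Brownian time that remains.

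Since $\sum_{t\le j}s_t\le v_j\le1/U$, this nonnegative quantity starts at no more than $\beta'$. It is a supermartingale by Lemma 7:

- It does not increase on a segment, because $\nabla^2F_u\preceq I$ and $\eta_t\le1$.
- It has nonpositive drift on a Brownian piece, because $\operatorname{tr}\nabla^2F_u\le k$.
- It does not increase between stages, because $F_u$ is nonincreasing in $u$.

By the maximal inequality, the path stays in $\mathcal D$ with probability at least $1-\beta'/\beta$. Its endpoint is $x_0=\sqrt{1-\rho}\,\theta_Q$. If $x_0\in\mathcal D$, then
$$(1-\rho)\|\theta_Q-\theta_*\|=\|z(x_0)-\theta_*\|>\Delta/2 .$$
Fatou's lemma over $\theta_*$ finishes the proof. ∎

### A.4 Proof of Theorem 4

Let $W$ and $g$ be as in Lemma 8. Put $V_u=W_u/u$, $\mu_u=\mu_{u,V_u}$, $g_u=g(u,W_u)$, and
$$\kappa_u=\operatorname{div}_wg(u,W_u)=\mathbb E_{\mu_u}\|A\theta-g_u\|^2 .$$
We abbreviate $f_{\theta_i}$ to $f_i$. Note that $D_{ij}=f_j(A\theta_i)-f_i(A\theta_i)$.

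**Two finite integrals.** We claim that almost surely
$$\int_1^\infty\big(\|V_u-g_u\|^2+\kappa_u\big)\frac{du}u<\infty.\tag{9}$$
We have $dV_u=(-\nabla F_u(V_u)\,du+dB_u)/u$ and $\nabla F_u(V_u)=V_u-g_u$. By Itô's formula and Lemma 7, the first part of the integral has expectation at most $\mathbb EF_1(V_1)+k/2<\infty$.

For the second part, fix the increments of $B$ after time $1$, and regard $W_U$ as a function of $W_1$. After subtracting $B$, this map is the flow of an ordinary differential equation. It is therefore a diffeomorphism with Jacobian determinant $\exp\int_1^U\kappa_u\,du$. Since $\|g\|\le L$, it maps a ball of radius $r\ge1$ into a ball of radius $r+LU$. By Jensen's inequality, the average of $\int_1^U\kappa_u\,du$ over the first ball is at most $k\log(1+LU)$.

Splitting time dyadically, the average of $\int_1^\infty\kappa_u\,du/u$ is at most $\sum_{n\ge0}2^{-n}k\log(1+2^{n+1}L)<\infty$. So this integral is finite for almost every starting point. Since $W_1$ has a density and is independent of the later increments, (9) follows.

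**Approaching a stable atom.** Fix a path on which (9) holds and $B_u/u\to0$. There are times $U_n\to\infty$ at which $\|V_u-g_u\|^2+\kappa_u\to0$. Along a subsequence, one atom $\theta_i$ has $\mu_{U_n}(\theta_i)\ge1/M$. At these times $\|A\theta_i-g_u\|^2\le M\kappa_u$, so $V_{U_n}\to A\theta_i$.

The bound on the weight also gives $f_j(V_{U_n})-f_i(V_{U_n})\ge-O(1/U_n)$ for all $j$. Hence $D_{ij}\ge0$. There are no ties, so $\theta_i$ is stable.

**Locking.** Choose $r,\delta>0$ such that $f_j-f_i\ge\delta$ for all $j\ne i$ on the closed ball of radius $2r$ around $A\theta_i$. On this ball,
$$\mu_{u,x}(\theta_i)\ge1-e^{-u\delta}/p_i.\tag{10}$$
Take $U=U_n$ so large that $\|V_U-A\theta_i\|<r/2$ and, for all $u\ge U$ and all $x$ in the ball,
$$(\|B_u\|+\|Z\|)/u<r/2,\qquad\|g(u,ux)-A\theta_i\|<r/2 .$$
The path $Y_u=V_u-B_u/u$ solves $\dot Y_u=(g_u-Y_u)/u$, and $\|Y_U-A\theta_i\|<r$. Its velocity points inward whenever $\|Y_u-A\theta_i\|=r$. So $V_u$ stays within $2r$ of $A\theta_i$, and $\mu_u(\theta_i)\to1$ by (10).

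The discrete chain locks to the same atom. Let $j$ be the largest index with $u_j\ge U$. By Lemma 8, all sufficiently fine schedules have $u_T\le1$ and $\|x_j-\xi_j-A\theta_i\|<r$. By (4), $x_{t-1}-\xi_{t-1}$ is a convex combination of $x_t-\xi_t$ and $g(u_t,u_tx_t)$. By induction, $x_t-\xi_t$ stays within $r$ of $A\theta_i$, and $x_t$ stays within $2r$, for all $1\le t\le j$. Since $u_1\to\infty$, (10) gives $\theta_Q\to\theta_i$.

Thus $\theta_Q$ converges almost surely to a random stable atom, and $q_i=\lim_U\mathbb E\mu_U(\theta_i)$.

**The formula.** Define
$$\mathcal L_j(u)=\exp\big(W_u^\top A\theta_j-u\|A\theta_j\|^2/2\big),\qquad\mathcal Z_u=\sum_jp_j\mathcal L_j(u)e^{-uc_j},$$
and let $\bar c_u=\mathbb E_{\mu_u}c$. Itô's formula gives $d\mathcal Z_u=\mathcal Z_u(g_u^\top dW_u-\bar c_u\,du)$. By Girsanov's theorem, the law of $W$ on $[0,U]$ has density $\mathcal Z_U\exp\int_0^U\bar c_u\,du$ with respect to Wiener measure.

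Now $\mu_U(\theta_i)\mathcal Z_U=p_i\mathcal L_i(U)e^{-Uc_i}$, and $\mathcal L_i(U)$ is the density of the law $\mathbb P_i$ under which $W_u=uA\theta_i+B_u$. Hence
$$\mathbb E\mu_U(\theta_i)=p_i\,\mathbb E_i\exp\int_0^U(\bar c_u-c_i)\,du .$$
Under $\mathbb P_i$, we have $\mu_u(\theta_j)=w_{ij}(u)$, which proves (3). If $\theta_i$ is stable, then almost surely $w_{ij}(u)$ decays exponentially for every $j\ne i$. The integral in (3) then converges, and $q_i>0$ by Fatou's lemma. ∎

### A.5 Proof of Theorem 5

In both parts, $D_{ij}>0$ for all $i\ne j$, so Theorem 4 applies. Note that $0<\gamma<1$.

**Part (a).** Let $w=\mu_u(\theta_1)$ and $l=\log(w/(1-w))$. Then
$$dl=\big(\|A(\theta_1-\theta_2)\|^2(w-\tfrac12)+c_2\big)du+(\theta_1-\theta_2)^\top A\,dB_u .$$
In the time $\tau=(1-\rho)\|\theta_1-\theta_2\|^2u$, the process $l$ has unit variance and drift $w-1/2+\gamma/2$.

Let $\psi(l)=\int_0^w((1-x)/x)^\gamma dx$. Then $\psi'=e^{-\gamma l}w(1-w)$ and $\psi''=(1-2w-\gamma)\psi'$. So $\psi(l)$ is a local martingale. It is bounded by
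$$\psi(\infty)=\Gamma(1-\gamma)\Gamma(1+\gamma)=\frac{\pi\gamma}{\sin\pi\gamma}.$$
The weight $w$ starts at $p_1$. It tends to $1$ with probability $q_1$ and to $0$ otherwise. Taking expectations gives the claim.

**Part (b).** Put $J=M-1$ and $\tau=(1-\rho)u$. The coordinates $\beta_j(\tau)$ of $AB_u$ are independent standard Brownian motions. Here $c_1=0$ and $c_j=\rho$ for $j\ge2$. Also $D_{21}=1-2\rho$, and $D_{2j}=1-\rho$ for $j\ge3$. The weight $w_{21}$ therefore equals
$$w(\tau)=\frac{e^{\gamma\tau+\beta_1}}{e^{\gamma\tau+\beta_1}+S},\qquad S=e^{\tau+\beta_2}+\sum_{j\ge3}e^{\beta_j}.$$
By symmetry, $q_1=1-Jq_2$. So (3) gives
$$\Psi_M(\rho)=\frac1M+\frac JM\,\mathbb E\Big[1-\exp\Big(-\gamma\int_0^\infty w(\tau)\,d\tau\Big)\Big].\tag{11}$$
Set $a=(1-\gamma)/(1+\gamma)$ and $b=(1+\gamma^2)/(1+\gamma)$. Then $\gamma<1-a<b<1$ and $\chi=(1-\gamma)^2/(1+\gamma^2)<1$. Direct substitution shows that
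$$2a\gamma+a^2-1+(1-a)b=0,\qquad1-\frac{1-a}b=\chi,\qquad(b-\gamma)^2+(1-b)^2=\chi b^2.\tag{12}$$

*Upper bound.* Let $S_0=\sum_{j\ge2}e^{\beta_j}$. Removing the drift of $\beta_2$ and using symmetry gives
$$\mathbb ES^{-a}=\mathbb E\big[e^{\beta_2-\tau/2}S_0^{-a}\big]=J^{-1}e^{-\tau/2}\,\mathbb ES_0^{1-a}.$$
By Jensen's inequality and the subadditivity of $x\mapsto x^b$,
$$\mathbb ES_0^{1-a}\le\big(\mathbb ES_0^b\big)^{(1-a)/b}\le\big(Je^{b^2\tau/2}\big)^{(1-a)/b}.$$
We have $w\le(e^{\gamma\tau+\beta_1}/S)^a$, and $\beta_1$ is independent of $S$. The first two identities in (12) now give $\mathbb Ew(\tau)\le J^{-\chi}$ for every $\tau$.

Also $w\le(e^{(\gamma-1)\tau+\beta_1-\beta_2})^{(1-\gamma)/2}$, so $\mathbb Ew(\tau)\le e^{-(1-\gamma)^2\tau/4}$. Integrating the smaller of the two bounds gives
$$\int_0^\infty\mathbb Ew(\tau)\,d\tau\le\frac{4\,(1+\chi\log J)}{(1-\gamma)^2}\,J^{-\chi}.$$
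The upper bound follows from (11) and $1-e^{-x}\le x$.

*Lower bound.* Let $\tau_0=2b^{-2}\log J$ and $\tau\in[\tau_0,\tau_0+1]$. Consider the three independent events
$$\gamma\tau+\beta_1\ge b\tau,\qquad\tau+\beta_2\le b\tau,\qquad\sum_{j\ge3}e^{\beta_j}\le2^{1/b}e^{b\tau}.$$
On their intersection, $w(\tau)\ge1/(2+2^{1/b})$.

The $b$-th moment of the last sum is at most $Je^{b^2\tau/2}\le e^{b^2\tau}$. By Markov's inequality, the third event has probability at least $1/2$. A standard Gaussian exceeds $x\ge0$ with probability at least a constant times $e^{-x^2/2}/(1+x)$. By (12), the first two events have joint probability at least a constant times $e^{-\chi b^2\tau/2}/(1+\tau)$. Therefore $\mathbb Ew(\tau)\ge J^{-\chi}/(C_\rho(1+\log J))$.

Finally, $0\le w\le1$ and concavity give
$$1-\exp\Big(-\gamma\int_0^\infty w\,d\tau\Big)\ge(1-e^{-\gamma})\int_{\tau_0}^{\tau_0+1}w\,d\tau .$$
Inserting this into (11) proves the lower bound. ∎

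### A.6 Proof of Theorem 6

The action $a_\ell$ is chosen before $\varepsilon_\ell$ is drawn. So the variables $a_\ell\varepsilon_\ell$ are independent $\mathcal N(0,\sigma^2)$, and they are independent of $\theta_*$ and the contexts. Hence $(\Lambda,\zeta)$ has the same law as in Section 2.1, with the contexts as features.

**Part (a).** Given $\theta_*$ and $\tilde\theta$, averaging over the fresh context gives a one-round regret of
$$\sqrt{2/\pi}\,\big(1-\theta_*^\top\tilde\theta/\|\tilde\theta\|\big).$$
This is a bounded continuous function of $\tilde\theta$ on the convex hull of the atoms. It equals $0$ at $\theta_*$ and $\sqrt{2/\pi}$ at the other atoms.

Let $r_d(N)$ be its expectation after $N$ observations. By Lemma 1 and Theorems 2 and 4, $\lim_{\rm ref}\lim_dr_d(\lfloor\rho d\rfloor)$ equals $\sqrt{2/\pi}\,(1-\Psi_M(\rho))>0$ for $0<\rho<1/2$. It equals $0$ for $\rho>1/2$ with $\rho\ne1$. Since
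$$\frac{R(\lfloor\nu d\rfloor)}d=\int_0^{\lfloor\nu d\rfloor/d}r_d(\lfloor\rho d\rfloor)\,d\rho,$$
two applications of dominated convergence give the limit.

For exact TS, the posterior mass of a wrong atom is at most the square root of its likelihood ratio against $\theta_*$. After $N$ observations, this square root has expectation
$$\big(1+1/(2\sigma^2)\big)^{-N/2}\le e^{-N/(2+4\sigma^2)}.$$
Thus
$$R(n)\le\sum_{N\ge0}\min\big\{1,Me^{-N/(2+4\sigma^2)}\big\}\le1+(2+4\sigma^2)(1+\log M).$$

**Part (b).** Here $Q=\mathrm{diag}(1,0)$ and $\lambda=N/\sigma^2\to\infty$. A round costs $2\sqrt\rho$ when the first coordinates of $\tilde\theta$ and $\theta_*$ have opposite signs. This condition defines an open set of values of $\tilde\theta$ that contains the wrong atom. The claim follows from Lemma 1, Theorems 4 and 5(a), and the portmanteau theorem. ∎

### A.7 Supporting Lemmas

**Lemma 7.** *As $u\to\infty$, $F_u(x)$ decreases to $\min_{\theta\in\Theta}f_\theta(x)\ge0$. Moreover, $\nabla F_u(x)=x-\mathbb E_{\mu_{u,x}}A\theta$ and $\nabla^2F_u\preceq I$. The chain (2) can be written as*
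$$x_{t-1}=x_t-\eta_t\nabla F_{u_t}(x_t)+\sqrt{s_t}Z_t .$$

*Proof.* The quantity $e^{-F_u(x)}$ is the power mean of order $u$ of $\theta\mapsto e^{-f_\theta(x)}$ under $p$. It increases to the maximum over the support. Differentiation gives the gradient and $\nabla^2F_u=I-u\operatorname{cov}_{\mu_{u,x}}(A\theta)$. Substituting the gradient into (2) gives the last claim. ∎

**Lemma 8.** *For $u\ge0$, let $g(u,w)$ be the mean of $A\theta$ under the law proportional to*
$$\exp\big(w^\top A\theta-u\|A\theta\|^2/2-uc(\theta)\big)\,p(d\theta),$$
*which is $\mu_{u,w/u}$ when $u>0$. The equation $dW_u=g(u,W_u)\,du+dB_u$ with $W_0=0$ has a unique strong solution. For $U>0$, the law of $W_U$ is equivalent to Lebesgue measure. Under the coupling (5) and along a refining sequence, almost surely $x_t\to W_U/U$ whenever $u_t\to U\in(0,\infty)$.*

*Proof.* The function $g$ is bounded by $L$. Its derivatives in $u$ and $w$ are covariances of bounded variables, so it is Lipschitz. This gives existence and uniqueness, and Girsanov's theorem gives the equivalence. By (4) and (5),
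$$u_tx_t=u_TZ+B_{u_t}+\sum_{j>t}(u_{j-1}-u_j)\,g(u_j,u_jx_j).$$
This is the Euler scheme for $W$, started at time $u_T$ with error at most $u_T(L+\|Z\|)$. Along a refining sequence, $u_T\to0$ and the mesh tends to zero on bounded intervals. The paths of $W$ are uniformly continuous on such intervals, so Grönwall's inequality gives pathwise uniform convergence at the grid points. ∎
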